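# High-dimensional Inference for Simulated Markov Random Fields at the Optimal Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether an interaction is present in a large graphical model requires a confidence interval for one coefficient among many. This article studies the problem for exponential-family Markov random fields with $p$ bounded features, $n$ observations and $m$ Markov chain Monte Carlo draws. We construct an asymptotically normal estimator whenever the sparsity $s$ satisfies $s\log p=o(\sqrt n)$, and we show that this condition cannot be weakened. We assume no sparsity of the inverse information matrix, no upper bound on the eigenvalues of the information matrix, no tail condition on linear combinations of features, and no bound on the importance weights. A simulation size $m\asymp n$ is allowed, and for independent draws the variance is at most the two-sample information bound. The estimator replaces the usual Newton step by a difference of the optimal values of two convex programs, which has no Taylor remainder. For bounded weights, we also obtain the minimax rate $n^{-1/2}+s\log p/n$, for $s$ as large as $n$ up to logarithmic factors.

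## 1 Introduction

### 1.1 Backgrounds and Related Work

Markov random fields (MRFs) describe dependence through interactions on the cliques of a graph. They are standard models in statistical physics, image analysis and spatial statistics [3, 25]. Their likelihood contains a normalizing constant that usually cannot be computed. Markov chain Monte Carlo (MCMC) maximum likelihood [6] estimates this constant by importance sampling, and penalized versions handle sparse models with many parameters [16].

Our starting point is the main theorem of Wei, Lei, Han and Zhang [26, Theorems 3.1 and 3.2]. For general bounded features, they show that a decorrelated score and its one-step estimator are asymptotically normal. They require that the parameter and the relevant row of the inverse information matrix both have $O(1)$ nonzero entries, that $\log p=o(\sqrt n)$, and that $m\gtrsim n\log p$. They also take the coefficients, the eigenvalues of the information matrix and the importance weights to be bounded.

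The strongest related result we know is due to Kim, Liu and Kolar [13]. Their two-sample loss has the form of a Monte Carlo likelihood with independent draws. They allow growing sparsity and comparable sample sizes. They still need a bounded density ratio, bounded eigenvalues and a weakly sparse row of the inverse Hessian.

Sparsity of that row is also assumed in the general theories of debiasing [18, 24]. Javanmard and Montanari [11] removed it for linear regression. In nonlinear models a second-order remainder must be controlled as well. Guo et al. [7] do so for logistic regression by assuming a sub-Gaussian covariate vector. Hirshberg and Wager [10] allow bounded covariates but assume that the debiasing weight function is uniformly bounded. Neither condition follows from boundedness of the features of an MRF, and Example 3.1 shows that the remainder can then be much larger than $s\log p/n$. In Gaussian models, the term $s\log p/n$ is known to be unavoidable [4, 20].

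### 1.2 Our Contributions

Our contributions are three-fold. First, Theorem 3.1 gives valid confidence intervals under $s\log p=o(\sqrt n)$. Apart from bounded features and a spectral gap, it needs only a lower bound on one information matrix.

| | Sparsity $s$ | Row of inverse information | Importance weights | Simulation |
|---|---|---|---|---|
| Wei et al. [26] | $O(1)$ | $O(1)$ nonzero entries | bounded | Markov, $m\gtrsim n\log p$ |
| Kim et al. [13] | growing, limited jointly with the row | weakly sparse | bounded | independent, $m\asymp n$ allowed |
| Theorem 3.1 | $o(\sqrt n/\log p)$ | arbitrary | may be unbounded | Markov, $m\asymp n$ allowed |

In the setting of [26] we recover the same limit law. For independent draws with $m\asymp n$, our variance is at most that of the likelihood-based one-step estimator, and is typically smaller.

Second, Theorem 4.1 attains the error $n^{-1/2}+s\log p/n$ as long as $s\log^2(2s)\log p\le cn$ and the weights are bounded. The oracle inequality of [26] requires $s\lesssim\sqrt{n/\log p}$ even for consistency.

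Third, Theorem 4.2 shows that both the threshold and the rate are optimal, even with unlimited simulation.

The main new ingredient is Lemma 3.1. We split a decorrelating function into its positive and negative parts and use each part to weight a penalized Monte Carlo likelihood. The two optimal *values* differ by the required bias correction.

The other ingredients adapt known ideas:

- Treating the normalizing constant as a parameter is the Poisson transform [2], and optimal values are used to estimate divergences in [17].
- The weights and the first pilot estimator come from bridge sampling and noise-contrastive estimation [9, 15, 19]. The second pilot uses a loss from the Bregman family of [8].
- The decorrelating function solves a population version of the program in [11] by exponentiated gradient [14]. Sequential decorrelation appears in [5].

### 1.3 Outline and Notations

Section 2 gives the model and the pilot estimator. Section 3 constructs the confidence interval, and Section 4 establishes optimality. All proofs are in the Appendix.

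Let $p\ge2$ and $L=\log(2p+2)$. We write $f_\pm=\max(\pm f,0)$, and $\rightsquigarrow$ denotes weak convergence. The norm $\|\cdot\|_\infty$ is the largest absolute entry or value. The model may change with $n$. Positive constants $c,C$ may depend on the fixed quantities $\lambda_{\min},\kappa,A$ below and, for the results of Section 4, on $M$ and $\nu$.

## 2 Preliminaries

### 2.1 Graphical Models within Exponential Families

On a finite product space $\mathcal X$, consider
$$p(x\mid\theta)=e^{\theta^\top\varphi(x)}/C(\theta),\qquad\theta\in\mathbb R^p .$$
We observe $n$ independent draws from $p(\cdot\mid\theta^*)$, where $\theta^*=(\alpha^*,\beta^{*\top})^\top$ and $\alpha^*$ is the target. For a function $g$ on $\mathcal X$, possibly estimated, $\mathrm Eg$ is its mean under $p(\cdot\mid\theta^*)$. As in [26], put
$$H^*=\operatorname{cov}(\varphi),\qquad w^*=(H^*_{\beta\beta})^{-1}H^*_{\beta\alpha},\qquad H^*_{\alpha|\beta}=H^*_{\alpha\alpha}-w^{*\top}H^*_{\beta\alpha}.$$

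Independently of the data, we simulate $m$ states of a stationary Markov chain with a known invariant mass function $h>0$. The importance weight is $r=p(\cdot\mid\theta^*)/h$.

**Assumption 2.1.** The features satisfy $\|\varphi(x)\|_\infty\le1$. On mean-zero functions in $L^2(h)$, the transition operator $T$ has norm at most a known constant $\kappa<1$.

Any other constant bound on $\varphi$ reduces to this one by rescaling. We treat the normalizing constant as an extra coordinate with index $0$:
$$\psi=(1,\varphi^\top)^\top,\qquad\gamma^*=(-\log C(\theta^*),\theta^{*\top})^\top,\qquad r_\gamma=e^{\gamma^\top\psi}/h .$$
Thus $r_{\gamma^*}=r$ and $\alpha^*=e_1^\top\gamma^*$. Define
$$\rho=\frac{1+\kappa}{1-\kappa}\cdot\frac nm,\qquad\omega^*=\frac1{1+\rho r},\qquad J^*=\mathrm E[\omega^*\psi\psi^\top].$$

**Assumption 2.2.** For a constant $\lambda_{\min}>0$ and all $v\in\mathbb R^{p+1}$, $\;v^\top J^*v\ge\lambda_{\min}\sum_{j=1}^pv_j^2$.

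**Assumption 2.3.** For some $s\ge1$, $\;\sum_{j=1}^p\min\{1,|\theta_j^*|\sqrt{n/L}\}\le s$. This holds if $\|\theta^*\|_0\le s$.

Taking $v=e_1$ in Assumption 2.2 gives
$$\lambda_{\min}\le\mathrm E\omega^*=\mathrm E_h\frac r{1+\rho r}\le\frac1\rho .\tag{2.1}$$
Hence $J^*$ is invertible and $m\ge\lambda_{\min}n$. Our benchmark variance is
$$\sigma_*^2:=e_1^\top(J^*)^{-1}e_1=\min\big\{\mathrm E[(1+\rho r)f^2]:\ \mathrm E[f\psi]=e_1\big\}\le1/\lambda_{\min}.\tag{2.2}$$
By Cauchy–Schwarz, the unique minimizer is $f=\omega^*\psi^\top(J^*)^{-1}e_1$.

For independent draws and fixed $p$, $\sigma_*^2$ is the variance of the semiparametric maximum likelihood estimator in the two-sample density ratio model [19]. The Monte Carlo likelihood corresponds instead to the feasible function $f_0=[(H^*)^{-1}(\varphi-\mathrm E\varphi)]_1$. Its variance is strictly larger unless $(1+\rho r)f_0$ is affine in $\varphi$.

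If $H^*\succeq\lambda_0I$ and $r\le M$, as in [26], then Assumption 2.2 holds with $\lambda_{\min}=\lambda_0/(1+\rho M)$, and
$$1/H^*_{\alpha|\beta}\le\sigma_*^2\le(1+\rho M)/H^*_{\alpha|\beta}.\tag{2.3}$$

Assumption 2.2 also allows very large weights. For $z=v^\top\psi$, Hölder's inequality gives $(\mathrm Ez^2)^3\le\mathrm E[\omega^*z^2]\,\mathrm Ez^4\,(1+\rho\,\mathrm Er)$. For instance, let $\varphi(x)=x\in\{\pm1\}^p$, let $h$ be uniform, and let $\theta^*$ have $s$ nonzero entries, each equal to $s^{-1/2}$. Then $\mathrm Ez^4\le C(\mathrm Ez^2)^2$ and $\mathrm Er\le e$. So the assumption holds for $m\ge n$, although $\max r\ge e^{\sqrt s-1/2}$.

### 2.2 Penalized Monte Carlo Pilot Estimator

Choose $\epsilon\in(0,1/8]$ with $\epsilon\min(n,m)\ge1$. Divide the data into two small folds of size $n_0=\lceil\epsilon n\rceil$ and a main fold of size $n'=n-2n_0$. Spend the simulation budget on two independent runs, of lengths $m_0=\lceil\epsilon m\rceil$ and $m'=m-m_0$.

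Let $\mathbb P_0$ and $\mathbb P$ denote averages over the first fold and the main fold. Let $\mathbb Q_0$ and $\mathbb Q$ denote averages over the short run and the long run $Y_1,\dots,Y_{m'}$. Set
$$\eta=\sqrt{L/n_0},\qquad\lambda=A\eta,\qquad R=\epsilon/\eta\le\sqrt{n/L},$$
where $A\ge1$ is a sufficiently large constant. The pilot estimator is
$$\widehat\gamma\in\arg\min_{\gamma=(\gamma_0,\theta)}\ \mathcal Q(\gamma)+\lambda\|\theta\|_1,\tag{2.4}$$
with the logistic loss
$$\mathcal Q(\gamma)=\mathbb P_0\log\Big(1+\frac1{\rho r_\gamma}\Big)+\frac1\rho\,\mathbb Q_0\log(1+\rho r_\gamma).\tag{2.5}$$
Theorem B.1 shows that $\|\widehat\gamma-\gamma^*\|_1\le Cs\eta$ with high probability.

## 3 Debiased Estimator and Confidence Interval

We first show why the Newton step has to be replaced.

**Example 3.1.** Let $k$ be a power of two and $\theta^*=0$. Take independent uniform spins $\xi_0,\dots,\xi_k$, and let $I$ indicate that $\log_2k$ further spins all equal $1$. With $\bar\xi=k^{-1}\sum_{j=1}^k\xi_j$, put
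$$\varphi_1=\xi_0,\qquad\varphi_{j+1}=I+(1-I)(\xi_j-\bar\xi)+\xi_0/\sqrt k\quad(1\le j\le k).$$
These features are bounded by $3$. The eigenvalues of $H^*$ lie between positive constants, because
$$\operatorname{var}(v^\top\varphi)=\Big(v_1+k^{-1/2}\sum_jv_{j+1}\Big)^2+(1-1/k)\sum_jv_{j+1}^2 .$$
Independent spins can be added as further features to reach any larger $p$. Here $f_0=\xi_0-\sqrt k\,(I-1/k)/(1-1/k)$.

Consider the pilot $\widehat\theta=\delta(-\sqrt k,1,\dots,1)$ with $\delta^2=\log p/n$. Its $\ell_1$ and $\ell_2$ errors have the usual orders $k\delta$ and $\sqrt k\delta$, and $\widehat\theta^\top\varphi=tI$ with $t=k\delta$. The one-step estimator with the exact $H^*$ and $m=\infty$ has bias
$$\widehat\theta_1-\mathrm E_{\widehat\theta}f_0=\frac1{\sqrt k}\Big\{\frac{k(e^t-1)}{k+e^t-1}-t\Big\}\sim\frac{k^{3/2}\log p}{2n}\qquad(k\to\infty,\ t\to0).$$
For $k\asymp n^{2/5}$ this is much larger than $n^{-1/2}$. The usual error rates of a pilot therefore cannot justify the Newton step up to $s\log p=o(\sqrt n)$.

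Our replacement is as follows. For a function $g\ge0$, define a weighted Monte Carlo likelihood and its penalized value:
$$\mathcal L_g(\gamma)=\mathbb Q[g\,r_\gamma]-\mathbb P\big[g\,\{1+(\gamma-\widehat\gamma)^\top\psi\}\big],\qquad\mathcal V(g)=\inf_\gamma\big\{\mathcal L_g(\gamma)+\lambda\|\gamma-\widehat\gamma\|_1\big\}.$$
The function $\mathcal L_g$ is convex. For every $g\ge0$, its population version is minimized at $\gamma^*$, with value $-\mathrm E[g\psi]^\top(\gamma^*-\widehat\gamma)$. This value is exactly linear in the error of the pilot. Given $f$ with $\mathrm E[f\psi]\approx e_1$, we therefore set
$$\widetilde\alpha=\widehat\gamma_1+\mathcal V(f_-)-\mathcal V(f_+).\tag{3.1}$$
If either value is $-\infty$, we set $\widetilde\alpha=\widehat\gamma_1$.

**Lemma 3.1.** Let $f$ and $\widehat\gamma$ be arbitrary, and put $Z=\mathbb Pf-\mathbb Q[rf]$. If $\|\mathbb Q[rf_\pm\psi]-\mathbb P[f_\pm\psi]\|_\infty\le\lambda$ for both signs, then
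$$|\widetilde\alpha-\alpha^*-Z|\le\big(2\lambda+\|\mathbb P[f\psi]-e_1\|_\infty\big)\,\|\widehat\gamma-\gamma^*\|_1 .$$

The lemma is deterministic and does not require an accurate pilot. It remains to find a suitable $f$ without estimating $w^*$, which is done in Step 2 below.

**Algorithm 1** (Inference from two optimal values).

1. Compute $\widehat\gamma$ by (2.4), and put $\omega=1/(1+\rho r_{\widehat\gamma})$.
2. Let $X_1,\dots,X_{n_0}$ be the second fold and $G_0=0\in\mathbb R^{p+1}$. For $t=1,\dots,n_0$, set
$$u_{t,j}=-\frac{R\sinh(\eta G_{t-1,j})}{\sum_{l=0}^p\cosh(\eta G_{t-1,l})},\qquad G_t=G_{t-1}+\omega(X_t)\{u_t^\top\psi(X_t)\}\psi(X_t)-e_1 .$$
Put $\widehat u=n_0^{-1}\sum_tu_t$ and $f=\omega\,\widehat u^\top\psi$.
3. Compute $\widetilde\alpha$ by (3.1).
4. With $\widehat g=r_{\widehat\gamma}f$ and $b=\lceil L^{1/4}\rceil$, compute
$$\widehat\Gamma_k=\frac1{m'-k}\sum_{i=1}^{m'-k}\widehat g(Y_i)\widehat g(Y_{i+k}),\qquad\widehat\sigma^2=\frac n{n'}\mathbb Pf^2+\frac n{m'}\Big(\widehat\Gamma_0+2\sum_{k=1}^b\widehat\Gamma_k\Big)_+ .$$

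**Lemma 3.2.** Suppose Assumptions 2.1 and 2.2 hold. Run Step 2 with any fixed $\omega:\mathcal X\to(0,1]$, and put $J_\omega=\mathrm E[\omega\psi\psi^\top]$ and $\sigma_\omega^2=e_1^\top J_\omega^{-1}e_1$. With probability at least $1-2e^{-2L}$,
$$\|\widehat u\|_1\le R,\qquad\widehat u^\top J_\omega\widehat u\le\frac{\sigma_\omega^2+6\epsilon}{1-4\epsilon},\qquad\|\mathrm E[f\psi]-e_1\|_\infty\le\frac{\sigma_\omega^2+1}R .$$

We now state the main result.

**Theorem 3.1.** Suppose Assumptions 2.1–2.3 hold, $p\to\infty$, and $s\log p=o(\epsilon^2\sqrt n)$. Then
$$\frac{\sqrt n(\widetilde\alpha-\alpha^*)}{\widehat\sigma}\rightsquigarrow\mathcal N(0,1),\qquad\widehat\sigma^2\le\frac{\sigma_*^2+6\epsilon}{(1-4\epsilon)^2}+o_p(1).$$
In particular, suppose $s\log p=o(\sqrt n)$. Then every fixed $\epsilon$ gives asymptotic normality, and letting $\epsilon\to0$ slowly enough also gives $\widehat\sigma^2\le\sigma_*^2+o_p(1)$.

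Consequently $\widetilde\alpha\pm\Phi^{-1}(1-q/2)\,\widehat\sigma/\sqrt n$ has asymptotic coverage $1-q$, and inverting it tests $H_0:\alpha^*=\alpha_0$. For fixed $\epsilon$, the procedure does not use $s$. The next corollary recovers the limit law of [26] under weaker conditions.

**Corollary 3.1.** Suppose Assumptions 2.1 and 2.3 hold, $H^*\succeq\lambda_0I$ for a constant $\lambda_0>0$, and $r\le M_n$. Let $p\to\infty$, $s\log p=o(\sqrt n)$ and $m/(nM_n)\to\infty$. If $\epsilon\to0$ slowly enough, then Theorem 3.1 applies and $\widehat\sigma^2\le1/H^*_{\alpha|\beta}+o_p(1)$. If also $\|w^*\|_1=o(\sqrt{n/\log p})$, for example if $\|w^*\|_0\log p=o(n)$, then
$$\sqrt{nH^*_{\alpha|\beta}}\,(\widetilde\alpha-\alpha^*)\rightsquigarrow\mathcal N(0,1).$$

For dense $w^*$ we claim only an upper bound on the variance. Already in linear regression, a debiased estimator can then have variance below the classical bound [23].

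## 4 Minimax Optimality

Since Lemma 3.1 holds for any pilot, it remains useful when $\|\widehat\gamma-\gamma^*\|_1$ diverges. In that range we need a loss whose curvature persists far from $\gamma^*$.

Suppose $r\le M$ for a known constant $M$. Put $W_\gamma=1+\log(M/r_\gamma)$, which is affine in $\gamma$, and replace (2.5) by
$$\mathcal Q(\gamma)=\tfrac12\mathbb P_0W_\gamma^2+M\,\mathbb Q_0\Lambda(W_\gamma),\qquad\Lambda(w)=\begin{cases}(1+w)e^{1-w},&w\ge1,\\3-w,&w<1.\end{cases}\tag{4.1}$$
The function $\Lambda$ is convex, so this loss has at least the curvature of least squares everywhere.

**Theorem 4.1.** Suppose Assumptions 2.1–2.3 hold, $r\le M$, and $s\log^2(2s)\log p\le cn$ for a sufficiently small $c$. Run Steps 1–3 with the loss (4.1), $\epsilon=1/8$ and $\omega\equiv1$. For each $x\in[1,2L]$, with probability at least $1-Ce^{-x}$,
$$|\widetilde\alpha-\alpha^*|\le C\Big(\sqrt{\frac xn}+\frac{s\log p}n\Big).$$

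With $x=2L$, the bound holds for all $p$ coordinates simultaneously with probability $1-C/p$. Thresholding at this level therefore keeps the family-wise error rate, and hence the false discovery rate, below $C/p$.

In the following lower bound, estimators may be randomized and may use the exact function $C(\cdot)$. It thus applies to every $m$.

**Theorem 4.2.** Fix $\nu\in(0,1/2)$. Let $n,p\to\infty$, and let the integer $s$ satisfy $2\le s\le p^{1/2-\nu}$ and $s\log p\,\log(np)\le n$. For large $n$ there are features on a binary product space, with $\|\varphi\|_\infty\le1$, and a finite set $\Theta_n$ of $s$-sparse parameters with the following properties.

(a) For uniform $h$, every $\theta^*\in\Theta_n$ satisfies $\|\theta^*\|_\infty\le1$, $r\le e^2$ and $(8e^2)^{-1}I\preceq H^*\preceq e^2I$.

(b) Every estimator $\check\alpha$ satisfies
$$\max_{\theta\in\Theta_n}\Pr\nolimits_\theta\Big\{|\check\alpha-\theta_1|\ge c\Big(\frac1{\sqrt n}+\frac{s\log p}n\Big)\Big\}\ge\frac13 .$$

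(c) Suppose $s\log p/\sqrt n\not\to0$. Then there are no statistics $\check\alpha$, $\check\sigma>0$ and constant $\bar\sigma$ such that $\sqrt n(\check\alpha-\theta_1)/\check\sigma\rightsquigarrow\mathcal N(0,1)$ and $\Pr_\theta(\check\sigma\le\bar\sigma)\to1$ along every sequence $\theta\in\Theta_n$.

By (a), these models satisfy Assumptions 2.1–2.3 with fixed constants when $m\ge n$ independent draws are simulated. So the rate in Theorem 4.1 is optimal, and the condition $s\log p=o(\sqrt n)$ cannot be relaxed even to $O(\sqrt n)$.

## 5 Concluding remarks

Simulated MRFs with bounded features admit normal inference at the same sparsity threshold as Gaussian linear regression, with no structure imposed on the inverse information. Two limitations remain. The optimality results are worst-case statements over the features, so special families may allow better rates. Assumption 2.2 still requires the simulation distribution to overlap with the model, which may force a large $m$ if $h$ is poorly chosen.

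## References

[1] F. Bach (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.

[2] S. Barthelmé and N. Chopin (2015). The Poisson transform for unnormalised statistical models. *Stat. Comput.* 25.

[3] J. Besag (1974). Spatial interaction and the statistical analysis of lattice systems. *JRSS B* 36.

[4] T. T. Cai and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

[5] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy (2018). Accurate inference for adaptive linear models. *ICML*.

[6] C. Geyer and E. Thompson (1992). Constrained Monte Carlo maximum likelihood for dependent data. *JRSS B* 54.

[7] Z. Guo, P. Rakshit, D. Herman and J. Chen (2021). Inference for the case probability in high-dimensional logistic regression. *JMLR* 22.

[8] M. Gutmann and J. Hirayama (2011). Bregman divergence as general framework to estimate unnormalized statistical models. *UAI*.

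[9] M. Gutmann and A. Hyvärinen (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.

[10] D. Hirshberg and S. Wager (2018). Debiased inference of average partial effects in single-index models. arXiv:1811.02547.

[11] A. Javanmard and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.

[12] B. Jiang, Q. Sun and J. Fan (2018). Bernstein's inequality for general Markov chains. arXiv:1805.10721.

[13] B. Kim, S. Liu and M. Kolar (2021). Two-sample inference for high-dimensional Markov networks. *JRSS B* 83.

[14] J. Kivinen and M. Warmuth (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.* 132.

[15] X.-L. Meng and W. H. Wong (1996). Simulating ratios of normalizing constants via a simple identity. *Statist. Sinica* 6.

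[16] B. Miasojedow and W. Rejchel (2018). Sparse estimation in Ising model via penalized Monte Carlo methods. *JMLR* 19.

[17] X. Nguyen, M. Wainwright and M. Jordan (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory* 56.

[18] Y. Ning and H. Liu (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* 45.

[19] J. Qin (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85.

[20] Z. Ren, T. Sun, C.-H. Zhang and H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

[21] M. Rudelson and S. Zhou (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* 59.

[22] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee (1998). Boosting the margin. *Ann. Statist.* 26.

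[23] S. van de Geer (2017). On the efficiency of the de-biased Lasso. arXiv:1708.07986.

[24] S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

[25] M. Wainwright and M. Jordan (2008). Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1.

[26] H. Wei, X. Lei, Y. Han and H. Zhang (2022). High-dimensional inference and FDR control for simulated Markov random fields. arXiv:2202.05612.

# Appendix

## A Concentration Inequalities for Markov Chain

Put $K=(1+\kappa)/(1-\kappa)$, and let $\mathrm E_hg=0$. The autocovariance of $g(Y_i)$ at lag $k$ is at most $\kappa^k\mathrm E_hg^2$ in absolute value. Hence
$$\operatorname{var}\Big(\sum_{i=1}^Ng(Y_i)\Big)\le KN\,\mathrm E_hg^2 .\tag{A.1}$$
If also $|g|\le B$, then Theorem 1.1 of [12] gives, for all $t>0$,
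$$\Pr\Big\{\frac1N\sum_{i=1}^Ng(Y_i)>t\Big\}\le\exp\Big(-\frac{Nt^2}{2K(\mathrm E_hg^2+5Bt)}\Big).\tag{A.2}$$

**Lemma A.1.** Let $g$ be a fixed function with $(1+\rho r)|g|\le B$ and $\mathrm E[(1+\rho r)g^2]\le v$. For $x>0$, with probability at least $1-4e^{-x}$,
$$|\mathbb Pg-\mathrm Eg|+|\mathbb Q[rg]-\mathrm Eg|\le C\big(\sqrt{vx/n}+Bx/n\big),$$
where $C$ is absolute. The same holds with $(\mathbb P_0,\mathbb Q_0,n_0)$ in place of $(\mathbb P,\mathbb Q,n)$.

*Proof.* The first term is bounded by Bernstein's inequality, since $n'\ge n/2$. For the second, note that $\mathrm E_h[rg]=\mathrm Eg$, $|rg|\le B/\rho$ and $\mathrm E_h(rg)^2\le v/\rho$. Apply (A.2), using $m'\ge Kn/(2\rho)$ and $m_0\ge Kn_0/(2\rho)$. ∎

**Lemma A.2.** Consider a sequence of stationary chains with the same bound $\kappa$, and sums $S=\sum_{i=1}^Ng(Y_i)$ with $\mathrm E_hg=0$. If $\|g\|_\infty\to0$, $N\mathrm E_hg^2=O(1)$ and $\operatorname{var}(S)\to v\ge0$, then $S\rightsquigarrow\mathcal N(0,v)$.

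*Proof.* Extend the chain to time $0$. Let $F=\sum_{k\ge0}T^kg$ and $D_i=F(Y_i)-TF(Y_{i-1})$. The $D_i$ are martingale differences, and
$$S-\sum_iD_i=TF(Y_0)-TF(Y_N)\to0\quad\text{in }L^2 .$$
Hence $N\,\mathrm ED_1^2\to v$.

The operator $T^k-\mathrm E_h$ has norm at most $\kappa^k$ on $L^2(h)$ and at most $2$ on $L^\infty$. By Riesz–Thorin interpolation, $\|F\|_{L^4}\le C\|g\|_{L^4}$. Thus
$$N\,\mathrm ED_1^4\le CN\|g\|_\infty^2\,\mathrm E_hg^2\to0,$$
which is Lyapunov's condition. By (A.1), the variance of $\sum_i\mathrm E[D_i^2\mid Y_{i-1}]$ is at most $KN\,\mathrm ED_1^4\to0$. The martingale central limit theorem applies. ∎

## B $\ell_1$-Consistency

For both losses, the objective in (2.4) is convex and coercive, so a minimizer exists.

**Theorem B.1.** Suppose Assumptions 2.1–2.3 hold. Then $\|\widehat\gamma-\gamma^*\|_1\le Cs\eta$ with probability at least $1-Ce^{-2L}$ in either of the following cases, where $c$ is sufficiently small:

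(a) the loss is (2.5) and $s\eta\le c$;

(b) the loss is (4.1), $r\le M$, and $s\eta^2\log^2(2s)\le c$.

The proof uses two lemmas. Write $\mathcal B(\Delta)=\mathcal Q(\gamma^*+\Delta)-\mathcal Q(\gamma^*)-\Delta^\top\nabla\mathcal Q(\gamma^*)\ge0$.

**Lemma B.1.** Suppose Assumptions 2.1–2.3 hold and $\|\nabla\mathcal Q(\gamma^*)\|_\infty\le\lambda/4$. Suppose also that, for some $c_1>0$, $\zeta\ge0$ and $D_0\in(0,\infty]$,
$$\mathcal B(\Delta)\ge c_1\Delta^\top J^*\Delta-\zeta\|\Delta\|_1^2\qquad\text{whenever }\|\Delta\|_1\le D_0 .$$
There are $c_0,C_0$, depending only on $c_1$ and $\lambda_{\min}$, such that $s\zeta\le c_0$ and $C_0s\lambda<D_0$ imply $\|\widehat\gamma-\gamma^*\|_1\le C_0s\lambda$.

The second lemma is a one-sided restricted eigenvalue bound of the type in [21]. We prove it by the sampling argument of [22].

**Lemma B.2.** Let $\delta\in(0,1/2]$ satisfy $\eta\log(1/\delta)\le\delta$. With probability at least $1-e^{-2L}$, for an absolute constant $C$,
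$$\mathrm E(v^\top\psi)^2\le C\big\{\mathbb P_0(v^\top\psi)^2+\delta^2\|v\|_1^2\big\}\qquad\text{for all }v\in\mathbb R^{p+1}.$$

## C Proofs of Theorem and Lemmas in Section B

**Proof of Lemma B.1.** Let $S=\{j:|\theta^*_j|\ge\sqrt{L/n}\}$. Then $|S|\le s$ and $\|\theta^*_{S^c}\|_1\le s\lambda$.

Take any $\Delta$ such that the objective (2.4) at $\gamma^*+\Delta$ is at most its value at $\gamma^*$. Put $a^2=\Delta^\top J^*\Delta$ and $D=\sum_{j\ge1}|\Delta_j|$. Comparing the two values gives
$$\mathcal B(\Delta)\le\tfrac\lambda4\|\Delta\|_1+\lambda\big(2\|\Delta_S\|_1+2s\lambda-D\big).$$
Assumption 2.2 gives $\|\Delta_S\|_1\le a\sqrt{s/\lambda_{\min}}$. The triangle inequality for the norm $(\mathrm E[\omega^*(\cdot)^2])^{1/2}$, together with (2.1), gives $|\Delta_0|\le a/\sqrt{\lambda_{\min}}+D$. Thus $2D\ge\|\Delta\|_1-a/\sqrt{\lambda_{\min}}$, and
$$\mathcal B(\Delta)+\tfrac\lambda4\|\Delta\|_1\le\tfrac52\lambda a\sqrt{s/\lambda_{\min}}+2s\lambda^2 .$$
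In particular $\|\Delta\|_1\le C(\sqrt s\,a+s\lambda)$. If $\|\Delta\|_1\le D_0$, it follows that
$$c_1a^2\le C\sqrt s\,\lambda a+2s\lambda^2+Cs\zeta(a^2+s\lambda^2).$$
For small $c_0$ this yields $a\le C\sqrt s\,\lambda$, and so $\|\Delta\|_1\le C_0s\lambda$.

If $\|\widehat\gamma-\gamma^*\|_1>D_0$, convexity lets us apply this bound to the point at distance $D_0$ from $\gamma^*$ on the segment to $\widehat\gamma$. That contradicts $C_0s\lambda<D_0$. Hence the bound applies to $\widehat\gamma-\gamma^*$. ∎

**Proof of Lemma B.2.** Let $t$ range over the powers of two in $[\delta,1/2]$, and put $k_t=\lceil32t^{-2}\log(2/\delta^2)\rceil$. Let $\mathcal F_t$ consist of all averages of $k_t$ functions chosen, with repetition, from $\{\pm\psi_j\}$. Then $|\mathcal F_t|\le e^{k_tL}$.

For a fixed set $B\subset\mathcal X$, Chernoff's inequality gives $\mathrm E1_B\le2\mathbb P_01_B+8x/n_0$ with probability at least $1-e^{-x}$. Take $x=4k_tL$. With probability at least $1-\sum_te^{-3k_tL}\ge1-e^{-2L}$, this bound holds for every $t$ and every set $\{|\tilde z|>3t/4\}$ with $\tilde z\in\mathcal F_t$.

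On this event, let $\|v\|_1=1$ and $z=v^\top\psi$. Form a random $\tilde z\in\mathcal F_t$ by drawing $\operatorname{sgn}(v_j)\psi_j$ with probability $|v_j|$, independently $k_t$ times. By Hoeffding's inequality, at each point of $\mathcal X$ we have $|\tilde z-z|>t/4$ with probability at most $\delta^2$. Averaging over $\tilde z$ gives
$$\mathrm E1\{|z|>t\}\le2\,\mathbb P_01\{|z|>t/2\}+3\delta^2+32k_t\eta^2 .$$
Multiply by $4t^2$ and sum over $t$. The lemma follows from the three bounds
$$z^2\le4\delta^2+\sum_t4t^21\{|z|>t\},\qquad\sum_tt^21\{|z|>t/2\}\le\tfrac{16}3z^2,\qquad\sum_tt^2k_t\le C\log^2(1/\delta).\qquad∎$$

**Proof of Theorem B.1.** (a) Since $1-\omega^*=\rho r\omega^*$,
$$\nabla\mathcal Q(\gamma^*)=\mathbb Q_0[r\omega^*\psi]-\mathbb P_0[\omega^*\psi],$$
$$\nabla^2\mathcal Q(\gamma^*)=\mathbb P_0[\omega^*(1-\omega^*)\psi\psi^\top]+\mathbb Q_0[r\omega^{*2}\psi\psi^\top].$$
Their means are $0$ and $J^*$. Apply Lemma A.1 entrywise with $B=v=1$ and $x=4L$. With probability at least $1-Ce^{-2L}$, both $\|\nabla\mathcal Q(\gamma^*)\|_\infty$ and $\|\nabla^2\mathcal Q(\gamma^*)-J^*\|_\infty$ are at most $C\eta$, with $C$ absolute.

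As in [1], we use that $e^z/(1+e^z)^2$ changes by a factor of at most $e$ when $z$ moves by at most $1$. For $\|\Delta\|_1\le1$ this gives
$$\mathcal B(\Delta)\ge\frac1{2e}\big(\Delta^\top J^*\Delta-C\eta\|\Delta\|_1^2\big).$$
Lemma B.1 with $D_0=1$ applies when $A$ is large and $s\eta$ is small.

(b) Put $W=W_{\gamma^*}\ge1$. Since $\Lambda'(w)=-we^{1-w}$ for $w\ge1$, and $Me^{1-W}=r$,
$$\nabla\mathcal Q(\gamma^*)=\mathbb Q_0[rW\psi]-\mathbb P_0[W\psi].$$
This has mean zero. We have $rW=MWe^{1-W}\le M$, and $m_0\ge cn_0$ by (2.1), so (A.2) controls the first average. Under the data distribution $W$ is sub-exponential, because
$$\mathrm E1\{W>1+\log M+t\}=\mathrm E_h[r1\{r<e^{-t}\}]\le e^{-t}.$$
Bernstein's inequality therefore controls the second average. For large $A$, we obtain $\|\nabla\mathcal Q(\gamma^*)\|_\infty\le\lambda/4$ with probability at least $1-Ce^{-2L}$.

Convexity of $\Lambda$ gives $\mathcal B(\Delta)\ge\frac12\mathbb P_0(\Delta^\top\psi)^2$ for every $\Delta$. By Lemma B.2 and $\omega^*\le1$,
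$$\mathcal B(\Delta)\ge c_1\Delta^\top J^*\Delta-\tfrac12\delta^2\|\Delta\|_1^2 ,$$
with $c_1$ absolute. Choose $\delta=c'/\sqrt s$ with $c'$ small. The hypothesis of Lemma B.2 then holds once $s\eta^2\log^2(2s)$ is small enough. Apply Lemma B.1 with $D_0=\infty$. ∎

## D Proofs of Theorem and Lemmas in Section 3

**Proof of Lemma 3.1.** Let $g\in\{f_+,f_-\}$. The gradient $\nabla\mathcal L_g(\gamma^*)=\mathbb Q[rg\psi]-\mathbb P[g\psi]$ has $\ell_\infty$-norm at most $\lambda$. By convexity and the triangle inequality, for every $\gamma$,
$$\begin{aligned}\mathcal L_g(\gamma)+\lambda\|\gamma-\widehat\gamma\|_1&\ge\mathcal L_g(\gamma^*)-\lambda\|\gamma-\gamma^*\|_1+\lambda\|\gamma-\widehat\gamma\|_1\\&\ge\mathcal L_g(\gamma^*)-\lambda\|\widehat\gamma-\gamma^*\|_1 .\end{aligned}$$
Taking $\gamma=\gamma^*$ bounds the infimum from above. Hence $|\mathcal V(g)-\mathcal L_g(\gamma^*)|\le\lambda\|\widehat\gamma-\gamma^*\|_1$. Finally,
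$$\widehat\gamma_1+\mathcal L_{f_-}(\gamma^*)-\mathcal L_{f_+}(\gamma^*)-\alpha^*=Z+(\mathbb P[f\psi]-e_1)^\top(\gamma^*-\widehat\gamma),$$
and Hölder's inequality completes the proof. ∎

**Proof of Lemma 3.2.** By construction $\|u_t\|_1\le R$, which gives the first claim. Put
$$g_t=G_t-G_{t-1},\qquad y_t=\omega(X_t)\{u_t^\top\psi(X_t)\}^2\in[0,R^2],\qquad v_t=u_t^\top J_\omega u_t .$$
A bar denotes the average over $t$. Given the past, $y_t$ has mean $v_t$, and $g_t$ has mean $J_\omega u_t-e_1$.

*Step 1: a deterministic inequality.* Let $\Psi_t=\log\sum_{j,\pm}e^{\pm\eta G_{t,j}}$. Then $\Psi_0=L$ and $\Psi_{n_0}\ge\eta n_0\|\bar g\|_\infty$. Under the distribution on $(j,\pm)$ proportional to $e^{\pm\eta G_{t-1,j}}$, the variable $\pm g_{t,j}$ has mean $-u_t^\top g_t/R$. Also $u_t^\top g_t=y_t-u_{t,1}$ and $\|g_t\|_\infty^2\le2(y_t+1)$. Hoeffding's lemma gives
$$\Psi_t-\Psi_{t-1}\le-\frac\eta R(y_t-u_{t,1})+\eta^2(y_t+1).$$
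Sum over $t$ and multiply by $R/(\eta n_0)$. Since $R\eta=\epsilon$ and $L=\eta^2n_0$,
$$(1-\epsilon)\bar y-\widehat u_1+R\|\bar g\|_\infty\le2\epsilon .\tag{D.1}$$

*Step 2: the variance.* Let $a=2\epsilon/R^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the conditional mean of $e^{-ay_t}$ is at most $e^{-a(1-\epsilon)v_t}$. Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-2L}$,
$$(1-\epsilon)\bar v\le\bar y+2L/(an_0)=\bar y+\epsilon .$$
By convexity $\widehat u^\top J_\omega\widehat u\le\bar v$, so $\widehat u_1\le\sigma_\omega\sqrt{\bar v}\le(\sigma_\omega^2+\bar v)/2$. Substituting in (D.1),
$$(\tfrac12-2\epsilon)\bar v+R\|\bar g\|_\infty\le\tfrac12\sigma_\omega^2+3\epsilon .\tag{D.2}$$
This proves the second claim.

*Step 3: decorrelation.* The martingale differences $d_t=g_t-(J_\omega u_t-e_1)$ satisfy $\eta|d_{t,j}|\le2\epsilon$ and have conditional variance at most $v_t$. So the conditional mean of $e^{\pm\eta d_{t,j}}$ is at most $e^{\eta^2v_t}$. Use Markov's inequality at level $e^{3L}$ and a union bound over $(j,\pm)$. With probability at least $1-e^{-2L}$, this gives $\|\bar d\|_\infty\le\eta(\bar v+3)$.

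Since $\mathrm E[f\psi]-e_1=\bar g-\bar d$, (D.2) and $\epsilon\le1/8$ yield
$$R\|\mathrm E[f\psi]-e_1\|_\infty\le\tfrac12\sigma_\omega^2+3\epsilon+\epsilon(2\sigma_\omega^2+12\epsilon+3)\le\sigma_\omega^2+1.\qquad∎$$

Let $\mathcal G$ be the $\sigma$-field generated by the two small folds and the short run.

**Lemma D.1.** Condition on $\mathcal G$. Suppose that $C_1^{-1}\le\omega/\omega^*\le C_1$ and that the conclusions of Lemma 3.2 hold. Then, with $C_2$ depending only on $C_1$ and $\lambda_{\min}$,
$$(1+\rho r)|f|\le C_2R,\qquad\mathrm E[(1+\rho r)f^2]\le C_2,\qquad\|\mathrm E[f\psi]-e_1\|_\infty\le C_2/R .\tag{D.3}$$
If $A$ is large in terms of $C_2$, then with conditional probability at least $1-4e^{-2L}$,
$$|\widetilde\alpha-\alpha^*-Z|\le C\|\widehat\gamma-\gamma^*\|_1/R .$$

*Proof.* We have $\sigma_\omega^2\le C_1\sigma_*^2\le C_1/\lambda_{\min}$ and $(1+\rho r)\omega\le C_1$. So (D.3) follows from Lemma 3.2.

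Apply Lemma A.1 with $x=3L$ to the $e^L$ functions $f_\pm\psi_j$. Since $R\le\sqrt{n/L}$, all deviations are at most $C_3\sqrt{L/n}$, where $C_3$ depends only on $C_2$. If $A\ge C_3$, the hypothesis of Lemma 3.1 holds and $\|\mathbb P[f\psi]-e_1\|_\infty\le2\lambda+C_2/R$. Finally, $\lambda\le A/R$. ∎

**Proof of Theorem 3.1.** Write $D=\|\widehat\gamma-\gamma^*\|_1$. The condition $sL=o(\epsilon^2\sqrt n)$ implies
$$s\eta=o(L^{-1/2}),\qquad1/R=o(L^{-1/2}),\qquad s\eta/R\le sL/(\epsilon^2n)=o(n^{-1/2}).\tag{D.4}$$
By Theorem B.1(a) and Lemma 3.2, there are events in $\mathcal G$, of probability tending to one, on which $D\le Cs\eta\le1$ and the conclusions of Lemma 3.2 hold. It suffices to argue conditionally, along an arbitrary sequence of outcomes in these events.

Both $r_{\widehat\gamma}/r$ and $\omega/\omega^*$ lie in $[e^{-D},e^D]$. Lemma D.1 with $C_1=e$ gives (D.3), and with (D.4) it gives
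$$\sqrt n(\widetilde\alpha-\alpha^*)=\sqrt nZ+o_p(1).$$

*Step 1: the variance of $Z$.* Put $g=rf$ and
$$V_n=n\operatorname{var}(Z)=\frac n{n'}\operatorname{var}(f)+n\operatorname{var}(\mathbb Qg).$$
By (D.3), $V_n\ge\operatorname{var}(f)\ge(\mathrm E[f\varphi_1])^2-(\mathrm Ef)^2=1-o(1)$. By (A.1), Lemma 3.2 and $\sigma_\omega^2\le e^D\sigma_*^2$,
$$V_n\le\frac{\mathrm E[(1+\rho r)f^2]}{1-4\epsilon}\le\frac{e^D\,\widehat u^\top J_\omega\widehat u}{1-4\epsilon}\le\frac{\sigma_*^2+6\epsilon}{(1-4\epsilon)^2}+o(1).\tag{D.5}$$

*Step 2: normality.* We have
$$|g|\le CR/\rho,\qquad\mathrm E_hg^2\le C/\rho,\qquad n/m'\asymp\rho\le C,\qquad R^2/n\le1/L\to0 .\tag{D.6}$$
The variable $\sqrt nZ$ is the difference of two independent sums, with summands $\sqrt n(f-\mathrm Ef)/n'$ and $\sqrt n(g-\mathrm Ef)/m'$. In each sum, the summands are bounded by $CR/\sqrt n\to0$ and their second moments add up to $O(1)$. Apply Lemma A.2 to both sums, along subsequences on which their variances converge. This gives $\sqrt{n/V_n}\,Z\rightsquigarrow\mathcal N(0,1)$.

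*Step 3: consistency of $\widehat\sigma^2$.* Since $\operatorname{var}(\mathbb Pf^2)\le CR^2/n$ and $\mathrm Ef\to0$, we have $\mathbb Pf^2=\operatorname{var}(f)+o_p(1)$.

Let $\Gamma_k$ be the autocovariance of $g(Y_i)$ at lag $k$. Then $\rho|\Gamma_k|\le C\kappa^k$, so
$$n\operatorname{var}(\mathbb Qg)=\frac n{m'}\Big(\Gamma_0+2\sum_{k=1}^b\Gamma_k\Big)+O(\kappa^b+1/m').$$
Fix $k\le b$. Because $|\widehat g-g|\le2D|g|$, (D.4) and (D.6) show that the bias of $\rho\widehat\Gamma_k$ as an estimator of $\rho\Gamma_k$ is at most $CD+\rho(\mathrm Ef)^2=o(L^{-1/2})$.

The products $\widehat g(Y_i)\widehat g(Y_{i+k})$ have variance at most $CR^2/\rho^3$. By the Markov property, two such products at distance $l\ge k$ have correlation at most $\kappa^{l-k}$ in absolute value. Hence
$$\operatorname{var}(\rho\widehat\Gamma_k)\le CbR^2/(\rho m')\le Cb/L .$$
Summing over $k\le b$, the total error is $O_p(b^{3/2}L^{-1/2})=O_p(L^{-1/8})$. Thus $\widehat\sigma^2=V_n+o_p(1)$. Slutsky's theorem and (D.5) finish the proof. ∎

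**Proof of Corollary 3.1.** Since $\rho M_n\to0$, Assumption 2.2 holds, and (2.3) gives $\sigma_*^2=1/H^*_{\alpha|\beta}+o(1)$. This proves the first claim.

For the second, $R\ge\epsilon^{3/2}\sqrt{n/L}$, so $(1+\|w^*\|_1)/R\to0$ if $\epsilon\to0$ slowly enough. The function $z=(1,-w^{*\top})\varphi$ has variance $H^*_{\alpha|\beta}$, and (D.3) gives $\operatorname{cov}(f,z)=1+o(1)$. By Cauchy–Schwarz,
$$V_n\ge\operatorname{var}(f)\ge(1-o(1))/H^*_{\alpha|\beta}.$$
Together with (D.5), this gives $V_nH^*_{\alpha|\beta}\to1$.

Finally, $\lambda_0\|w^*\|_2^2\le H^*_{\alpha|\beta}\le1$. So $\|w^*\|_0\log p=o(n)$ implies the condition on $\|w^*\|_1$. ∎

## E Proofs of Theorems in Section 4

**Proof of Theorem 4.1.** By (2.1), the choice $\omega\equiv1$ satisfies $1\le\omega/\omega^*\le1+M/\lambda_{\min}$. Theorem B.1(b) and Lemmas 3.2 and D.1 give
$$|\widetilde\alpha-\alpha^*-Z|\le Cs\eta/R\le CsL/n$$
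with probability at least $1-Ce^{-2L}$. By (D.3) and Lemma A.1, $|Z|\le C(\sqrt{x/n}+Rx/n)$ with conditional probability at least $1-4e^{-x}$. For $x\le2L$, we have $Rx/n\le\sqrt{2x/n}$. ∎

**Proof of Theorem 4.2.** We use a sparse mixture, as in [4, 20]. The state space is chosen at random so that the weights stay bounded when $s$ is large.

*Step 1: the model.* Let $N$ be a power of two in $[(np)^5,2(np)^5)$. Write a state as $(\xi,y)$, where $\xi\in\{0,1\}$ and $y\in\{0,1\}^{\log_2N}$. Given vectors $z(y)\in\{\pm1\}^{p-1}$, define
$$\varphi(\xi,y)=(\xi,\ \xi z(y)^\top)^\top .$$
Put $k=s-1$, $q=\lfloor(p-1)/k\rfloor$ and $\tau^2=\min(\nu,1/24)\log p/n$. Since $\log N\le6\log(np)$, the hypothesis gives $k\tau^2\le1/(4\log N)$.

Fix $k$ disjoint blocks of $q$ coordinates. Let $\pi$ be the law of the vector $\beta\in\mathbb R^{p-1}$ that equals $\tau$ at one independently and uniformly chosen coordinate of each block, and is zero elsewhere. Define
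$$\ell_\beta(z)=e^{\beta^\top z}/\cosh^k\tau,\qquad\bar\ell_\beta=N^{-1}\sum_y\ell_\beta(z(y)).$$
For uniform $z$, $\ell_\beta$ has mean $1$. The product $\ell_\beta\ell_{\beta'}$ has mean $(1+\tanh^2\tau)^U\le e^{\tau^2U}$, where $U$ is the number of common nonzero coordinates of $\beta$ and $\beta'$.

*Step 2: choosing the vectors.* Draw the $z(y)$ independently and uniformly. Call $\beta$ *good* if $\max_y|\beta^\top z(y)|\le1$ and $|\bar\ell_\beta-1|\le n^{-2}$. With probability tending to one, the following three statements hold.

(i) The good vectors have $\pi$-mass $1-o(1)$. Indeed, by the inequalities of Hoeffding and Chebyshev, a fixed $\beta$ fails to be good with probability at most $2Ne^{-1/(2k\tau^2)}+en^4/N\to0$.

(ii) All good $\beta,\beta'$ satisfy
$$N^{-1}\sum_y\ell_\beta(z(y))\,\ell_{\beta'}(z(y))\le e^{\tau^2U}+n^{-2}.$$
For good pairs, the summands equal $\min(\ell_\beta\ell_{\beta'},e^2)$. Hoeffding's inequality for these truncated variables bounds the failure probability by $p^{2s}\exp(-2e^{-4}Nn^{-4})\to0$.

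(iii) At $\theta=0$, the eigenvalues of $\operatorname{cov}(\varphi)$ lie in $[1/8,1]$. Indeed, its squared Frobenius distance from $\operatorname{diag}(\frac14,\frac12,\dots,\frac12)$ has mean $O(p^2/N)$.

Fix vectors $z(y)$ satisfying (i)–(iii).

*Step 3: the parameters.* For good $\beta$, let $\theta_\beta=(\alpha_\beta,\beta)$ with
$$\alpha_\beta=-\log\Big(N^{-1}\sum_ye^{\beta^\top z(y)}\Big)=-k\log\cosh\tau-\log\bar\ell_\beta .$$
Then $|\alpha_\beta|\le1$, and $\alpha_\beta\le-\delta_n:=-k\tau^2/4$ for large $n$. Relative to the uniform law, $\theta_\beta$ has density $1$ on $\{\xi=0\}$ and $\ell_\beta/\bar\ell_\beta\in[e^{-2},e^2]$ on $\{\xi=1\}$.

Let $\Theta_n$ consist of these $\theta_\beta$, the origin, and $(n^{-1/2},0)$. A density between $e^{-2}$ and $e^2$ changes every variance by a factor in the same range. With (iii), this proves (a).

*Step 4: indistinguishability.* Let $\bar P$ be the mixture of the $n$-sample laws under $\theta_\beta$, where $\beta$ is drawn from $\pi$ conditioned on being good. Let $P_0$ be the $n$-sample law at the origin. By (ii), the inner product of two single-observation densities under the uniform law is at most $(1+Cn^{-2})e^{\tau^2U}$. Under $\pi\otimes\pi$, $U$ is binomial with parameters $k$ and $1/q$. Using (i),
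$$1+\chi^2(\bar P,P_0)\le(1+o(1))\,\mathrm E_{\pi\otimes\pi}e^{n\tau^2U}\le(1+o(1))\exp(kp^\nu/q)\to1,$$
because $k/q\le Cs^2/p\le Cp^{-2\nu}$. So the total variation distance between $\bar P$ and $P_0$ tends to zero.

*Step 5: conclusion.* By Step 4 and Le Cam's testing argument, any estimator errs by at least $\delta_n/2$ with probability $1/2-o(1)$ at some point of $\Theta_n$.

The $n$-sample laws at the origin and at $(n^{-1/2},0)$ have Kullback–Leibler divergence at most $1/8$, hence total variation distance at most $1/4$. So an error of at least $n^{-1/2}/2$ has probability at least $3/8$ at one of these two points. Since $\delta_n\asymp s\log p/n$, the larger of the two separations gives (b).

For (c), suppose such statistics exist, and pass to a subsequence with $\sqrt n\delta_n\ge c'>0$. Normality along every sequence implies $\min_{\theta\in\Theta_n}\Pr_\theta(\check\alpha\le\theta_1)\to1/2$. Therefore $\bar P(\check\alpha\le-\delta_n)\ge1/2-o(1)$, and by Step 4 the same holds under $P_0$. Normality at the origin, however, gives
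$$P_0(\check\alpha\le-\delta_n)\le\Phi(-c'/\bar\sigma)+o(1).$$
Since $\Phi(-c'/\bar\sigma)<1/2$, this is a contradiction. ∎
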